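# The spectral gap of Metropolis–Hastings algorithms with Langevin and autoregressive proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the spectral gap, with its leading constant, of the Metropolis-adjusted Langevin algorithm (MALA) and the simplified Langevin algorithm (SLA). It is the smaller of two numbers: the gap of the Langevin diffusion over one time step, and the acceptance probability at the worst state.

For MALA this holds for every target that has a Lipschitz log-density gradient and satisfies a Poincaré inequality. Convexity is not needed, and the step size may be of order $d^{-1/2}$, apart from a logarithm. For SLA, applied to a log-Lipschitz change of measure from a Gaussian, the condition on the step size does not involve the dimension. For these targets this solves a problem left open by Norton and Fox.

For Gaussian targets the formula is explicit and extends to other AR(1) proposals. For MALA at the usual optimal scaling it is an exact identity. We also show that the best gap MALA can guarantee on strongly log-concave targets with condition number $\kappa$ is $(4+o(1))\log(\kappa d)/((\kappa-1)d)$.

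## 1 Introduction

Let $\pi$ be a probability density on $\mathbb R^d$. The Metropolis–Hastings (MH) algorithms in this article move from a state $x$ by drawing
$$y=F(x)+\Sigma^{1/2}\xi,\qquad \xi\sim \mathrm N(0,I).\tag{1.1}$$
If $q(x,y)$ is the density of this proposal, then the move is made with probability
$$\alpha(x,y)=1\wedge e^{Z(x,y)},\qquad Z(x,y)=\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}.$$
When $F$ is affine, (1.1) is an AR(1) proposal. Our main interest is in the Langevin proposal
$$\pi\propto e^{-U-\phi},\qquad y=x-\tfrac h2\nabla U(x)+\sqrt h\,\xi .\tag{1.2}$$
This is MALA when $\phi=0$, and SLA when $U(x)=\frac12x^TAx-b^Tx$.

The classical analysis of these algorithms concerns one step of a chain in equilibrium. It leads to $h\asymp d^{-1/3}$ and an acceptance rate of $0.574$ [17]. Norton and Fox [14] extended it to AR(1) proposals whose matrices are functions of $A$. They observed that the rate of convergence to equilibrium is governed by a different quantity, the spectral gap, and left the gap of SLA as an open problem [14, §5.1].

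Two things can limit the gap. The first is the speed of the underlying diffusion. Let $\Lambda$ be the largest constant such that
$$\Lambda\operatorname{Var}_\pi f\le \mathrm E_\pi|\nabla f|^2$$
for all locally Lipschitz $f\in L^2(\pi)$. Over a short time $h$, the Langevin diffusion has a gap of about $h\Lambda/2$. The second is rejection. The gap never exceeds
$$a_*=\inf_x a(x),\qquad a(x)=\int q(x,y)\alpha(x,y)\,dy .$$

Each effect has been studied before. Roberts and Tweedie [18] showed that geometric ergodicity requires $a_*>0$, and the gap of an independence sampler equals $a_*$ [12]. In fixed dimension, Diaconis, Lebeau and Michel [5] recovered the diffusion gap from a random-walk Metropolis algorithm as its step tends to zero. In high dimension, Christensen, Roberts and Rosenthal [4] found that MALA started at the mode of a Gaussian needs $h\asymp d^{-1/2}$. Lee, Shen and Tian [10] used states with low acceptance to bound the gap from above. For every step size, and $\kappa$ polynomial in $d$, they gave targets of condition number $\kappa$ with gap $O(\log d/(\kappa d))$, and Gaussian ones with gap $O(\sqrt{\log d}/(\kappa\sqrt d))$.

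The mixing time bounds for MALA in [6, 3, 20] discard a set of small probability, so they do not bound the gap. Lower bounds on the gap are known for the random-walk and preconditioned Crank–Nicolson algorithms [8, 1], see also [9]. Liu and Tong [13] obtain a bound of order $1/(\kappa^2d)$ for MALA in a setting that allows non-smooth terms, and Qin [16] treats MALA with a randomized step size. We know of no earlier result that identifies the gap of MALA or SLA for a given high-dimensional target.

We show that there is no third obstruction, and that the two effects do not compound:
$$\boxed{\ \operatorname{Gap}=(1+o(1))\min\{h\Lambda/2,\ a_*\}.\ }\tag{1.3}$$
The error terms are non-asymptotic, and the results are as follows.

1. If $\nabla U$ is $L$-Lipschitz and $\phi$ is $K$-Lipschitz, then (1.3) holds whenever $(hL\sqrt d+\sqrt hK)\log(e+1/(h\Lambda))\to0$ (Theorem 5.2).
2. For SLA, let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $A$, and let $K^2/\lambda_1$ be bounded. Then (1.3) holds whenever $h\lambda_d\log^3(e+1/(h\lambda_1))\to0$ (Theorem 5.1). This includes the scaling in [14].
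3. For a Gaussian target, $a_*$ may be replaced by $\det(I+h^2A^2/4)^{-1/2}$. Once this falls slightly below $h\lambda_1/2$, the gap equals it exactly (Theorem 4.5). Theorem 4.4 treats general AR(1) proposals.

Conductance arguments multiply a diffusive rate by a power of $a_*$, and they lose constant factors. We avoid the first loss by showing that states with low acceptance are almost decoupled from the other states in operator norm. We avoid the second by applying the Poincaré inequality to a trimmed mean of the test function, which is insensitive to a small fraction of rejected proposals.

Section 2 collects notation and standard inequalities. Section 3 proves a lower bound for the gap under one operator norm hypothesis. Sections 4 and 5 verify this hypothesis and prove matching upper bounds, for Gaussian and non-Gaussian targets respectively. Examples follow in Section 6 and concluding remarks in Section 7. Two lemmas are proved in the Appendix.

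## 2 Preliminary results and notation

### 2.1 Notation

The density $\pi$ is positive and continuous, $F$ is Lipschitz, and $\Sigma$ is positive definite. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

Put $q_\alpha=q\alpha$, and let $Q$ and $Q_\alpha$ be the integral operators with kernels $q$ and $q_\alpha$. A function written beside an operator acts by multiplication. The MH transition operator is $P=(1-a)+Q_\alpha$. With inner products and norms taken in $L^2(\pi)$, define
$$\mathcal E(f)=\tfrac12\iint (f(x)-f(y))^2\pi(x)q_\alpha(x,y)\,dx\,dy=\langle f,af\rangle-\langle f,Q_\alpha f\rangle$$
and $\operatorname{Gap}=\inf_f\mathcal E(f)/\operatorname{Var}_\pi f$.

For a non-negative kernel $b(x,y)$, we write $\|b\|$ for the norm of its integral operator on $L^2(dx)$. Let
$$k(x,y)=\sqrt{q(x,y)q(y,x)}.$$
The isometry $f\mapsto f\sqrt\pi$ carries $Q$ to the kernel $ke^{-Z/2}$, and $Q_\alpha$ to $ke^{-|Z|/2}$. Since $Z$ is antisymmetric,
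$$\|ke^{M|Z|}\|\le2\|ke^{MZ}\|=2\|ke^{-MZ}\|.\tag{2.1}$$

### 2.2 Some standard inequalities

The first lemma follows by applying the Hölder and Cauchy–Schwarz inequalities to the bilinear form of a kernel.

**Lemma 2.1.** Let $b_j$ be non-negative kernels.

(a) If $t_j\ge0$ and $\sum t_j=1$, then $\|\prod b_j^{t_j}\|\le\prod\|b_j\|^{t_j}$.

(b) If $\sup_x\int b_1\,dy\le1$ and $\sup_y\int b_2\,dx\le N^2$, then $\|\sqrt{b_1b_2}\|\le N$. In particular $\|k\|\le1$.

**Lemma 2.2.** Let $\xi$ be a standard normal vector. Let $V$ be locally Lipschitz with $|\nabla V(\xi)|^2\le v+\sum w_i\xi_i^2$, where $v,w_i\ge0$. If $t^2\max w_i\le1/5$, then
$$\mathrm Ee^{t(V-\mathrm EV)}\le \exp\Big(3t^2\big(v+\textstyle\sum w_i\big)\Big).$$

*Proof.* The Maurey–Pisier inequality [15, Thm. 2.2] bounds the left side by $\mathrm E\exp(\frac54t^2|\nabla V|^2)$. Now use $\mathrm Ee^{s\xi_i^2}\le e^{2s}$ for $0\le s\le1/4$. ∎

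The next result is due to Brigati and Pedrotti [2]. Its last sentence follows from the corresponding Gaussian inequalities.

**Lemma 2.3.** Suppose $W(x)-|x|^2/(2s)$ is convex and $\phi$ is $K$-Lipschitz. The distribution proportional to $e^{-W-\phi}$ is the image of $\mathrm N(0,I)$ under a $\sqrt{s'}$-Lipschitz map, where $s'=s\exp(sK^2+4\sqrt sK)$. It therefore satisfies $\operatorname{Var}f\le s'\mathrm E|\nabla f|^2$ and $\operatorname{Ent}(f^2)\le2s'\mathrm E|\nabla f|^2$.

**Lemma 2.4.** (a) $\operatorname{Gap}\le a_*$.

(b) If $\pi\propto e^{-U-\phi}$, where $\nabla U$ is $L$-Lipschitz and $\phi$ is $K$-Lipschitz, then $\Lambda\le2L+K^2$.

*Proof.* (a) The function $a$ is continuous. For a ball $O$ we have $\mathcal E(1_O)\le\int_Oa\,d\pi$ and $\operatorname{Var}1_O=\pi(O)(1-\pi(O))$. Shrink $O$ to an arbitrary point.

(b) We may assume $\Lambda>0$, so that $\pi$ has all moments. Put $J=\mathrm E(\partial_1U+\partial_1\phi)^2$. Integration by parts gives $J\le L+K\sqrt J$ and $1\le J\operatorname{Var}x_1$. Hence $\Lambda\le1/\operatorname{Var}x_1\le J\le2L+K^2$. ∎

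## 3 A general lower bound for the spectral gap

In this section $F$ is $\rho$-Lipschitz in the norm $|\Sigma^{-1/2}\cdot|$, with $\rho\ge1$. We assume that $\Lambda_\Sigma\operatorname{Var}_\pi f\le\mathrm E_\pi|\Sigma^{1/2}\nabla f|^2$ for some $\Lambda_\Sigma>0$, and fix any $\gamma$ with
$$0<\gamma\le\frac{\Lambda_\Sigma}{2(\rho+\sqrt{\Lambda_\Sigma})^2}.\tag{3.1}$$
A linear change of coordinates lets us take $\Sigma=I$ in the proofs.

**Theorem 3.1.** There is an absolute constant $c_0>0$ with the following property. Suppose that $\|a^{-M}Q\|\le B$ for some $M\ge100$ and $B\ge1$.

(i) If $\tau=\max\{\gamma,\ M^{-1}\log(B/\gamma)\}\le c_0$, then $\operatorname{Gap}\ge(1-75\sqrt\tau)\min\{\gamma,a_*\}$.

(ii) If $a_*\le c_0(\gamma/B)^4$, then $\operatorname{Gap}\ge(1-a_*)a_*$.

(iii) Suppose also that
$$\sup_y\int q(y,x)\,(a(x)-a_*)^{-4}\,dx\le a_*^{-40}.\tag{3.2}$$
Then $\operatorname{Gap}=a_*$ in case (ii). The same is true in case (i) if $a_*\le(1-75\sqrt\tau)\gamma$.

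To use the Poincaré inequality we must replace a test function by a Lipschitz one. The next lemma does this, and is proved in the Appendix. Choice (a) preserves the leading constant, and choice (b) allows small acceptance probabilities.

**Lemma 3.2.** Let $\Sigma=I$, $u>0$ and $S=\{a<e^{-u}\}$. Let $f$ be a bounded Borel function that vanishes on $S$, and put $\Gamma(x)=\int(f(y)-f(x))^2q_\alpha(x,y)\,dy$. There is a bounded Lipschitz function $\tilde f$ such that, almost everywhere,
$$c_1\max\{|f-\tilde f|^2,\ \rho^{-2}|\nabla\tilde f|^2\}\le \Gamma\,1_{S^c}+2c_2\,(Q|f|)^2\,1_S .$$
Either of the following choices of constants is allowed:

(a) $c_1=1-6\sqrt u$ and $c_2=2/u$, provided $u\le1/64$;

(b) $c_1=ce^{-u}/(1+u)$ and $c_2=2e^u$.

*Proof of Theorem 3.1.* We may assume $a_*>0$. Take $u,S,c_1,c_2$ as in Lemma 3.2 and put
$$\varepsilon=\|1_SQ\|\le Be^{-Mu},\qquad \beta=c_1\gamma-c_2\varepsilon^2 .$$
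It suffices to consider bounded $f$. Subtract a constant from $f$ so that $f_0=f1_{S^c}$ has mean zero, and let $f_1=f1_S$. Lemma 3.2 for $f_0$ and the Poincaré inequality give
$$\|f_0\|\le\|f_0-\tilde f_0\|+\Lambda_\Sigma^{-1/2}\|\nabla\tilde f_0\|\le\Big(1+\frac\rho{\sqrt{\Lambda_\Sigma}}\Big)\Big(\frac{2\mathcal E(f_0)+2c_2\varepsilon^2\|f_0\|^2}{c_1}\Big)^{1/2}.$$
By (3.1), $\mathcal E(f_0)\ge\beta\|f_0\|^2$. The supports of $f_0$ and $f_1$ are disjoint, so
$$\mathcal E(f)=\mathcal E(f_0)+\langle f_1,af_1\rangle-\langle f_1,Q_\alpha f_1\rangle-2\langle f_1,Q_\alpha f_0\rangle .\tag{3.3}$$
Since $q_\alpha\le q$, the last two terms total at most $2\varepsilon\|f\|^2$ in absolute value. Therefore
$$\operatorname{Gap}\ge\min\{\beta,a_*\}-2\varepsilon.\tag{3.4}$$

For (ii), use choice (b) with $u=\frac14\log(1/a_*)$. Then $\varepsilon\le Ba_*^{25}\le a_*^{24}$ and $\gamma\ge a_*^{1/4}$. If $c_0$ is small,
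$$\beta\ge \frac{c\,a_*^{1/2}}{1+u}-2a_*^{47}\ge2a_* ,$$
and (ii) follows from (3.4).

For (i), we may assume $a_*>c_0(\gamma/B)^4$, since otherwise (ii) applies with $a_*\le\tau$. Because $\gamma/B\le c_0$, we have $\mu:=\min\{\gamma,a_*\}\ge(\gamma/B)^5$. Use choice (a) with $u=144\tau$. Then
$$\varepsilon\le B(\gamma/B)^{144}\le\mu^{24},\qquad \beta\ge(1-73\sqrt\tau)\gamma,$$
and (i) follows from (3.4).

For (iii) we use an argument of Birman–Schwinger type. In both cases we have found $u$ with $\varepsilon\le a_*^{24}$ and $\beta-a_*\ge2a_*^2$. By (3.2) and Lemma 2.1(b), $\|(a-a_*)^{-2}Q_\alpha\|\le a_*^{-20}$. Put $\Omega=1_S(a-a_*)^{-1/2}$. Three applications of Lemma 2.1(a) give
$$\|\Omega^2Q_\alpha\|\le(a_*^{-20}\varepsilon)^{1/2}\le a_*^2,\qquad \|\Omega Q_\alpha\Omega\|\le a_*^2,\qquad\|\Omega Q_\alpha\|\le a_* .$$
With $X^2=\langle f_1,(a-a_*)f_1\rangle$, equation (3.3) now yields
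$$\mathcal E(f)-a_*\|f\|^2\ge2a_*^2\|f_0\|^2+\tfrac12X^2-2a_*X\|f_0\|\ge0 .$$
Lemma 2.4(a) gives the reverse inequality. ∎

The hypothesis of Theorem 3.1 involves $a$, which is rarely explicit. It can be checked using $Z$ alone. Define
$$\bar Z(x)=\int Z(x,y)q(x,y)\,dy,\qquad H(x)=\int e^{M|Z(x,y)-\bar Z(x)|}q(x,y)\,dy .$$

**Lemma 3.3.** Let $M\ge3$ and $B\ge1$. If $\|ke^{M|Z|}\|\le B$ and $\|H(x)k\|\le B$, then $\|a^{-M/6}Q\|\le B$.

*Proof.* Two applications of Jensen's inequality give $a^{-M}\le He^{M|\bar Z|}$. Put $J=e^{M|Z-\bar Z|}/H$. Then $a(x)^{-M}\le H^2Je^{M|Z|}$ for every $y$. As $M/6+1/2\le M/3$,
$$a^{-M/6}ke^{-Z/2}\le(Hk)^{1/3}\,(J^{1/2}k)^{1/3}\,(e^{M|Z|}k)^{1/3}.$$
We have $\int Jq\,dy=1$, so $\|J^{1/2}k\|\le1$ by Lemma 2.1(b). Apply Lemma 2.1(a). ∎

## 4 Gaussian targets

Translate the reference Gaussian to have mean zero, so that $\pi\propto\exp(-\frac12x^TAx-\phi)$ with $A$ positive definite. The theorems of this section have $\phi=0$, but we keep $\phi$ in two lemmas for later use.

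As in [14], let $y=Gx+\Sigma^{1/2}\xi$, where $G$ and $\Sigma$ are functions of $A$ and the eigenvalues $G_i$ of $G$ lie in $(-1,1)$. This proposal is reversible for $\pi^*=\mathrm N(0,\mathcal A^{-1})$, where $\mathcal A=\Sigma^{-1}(I-G^2)$. Let $\theta_i$ be the eigenvalues of $A\mathcal A^{-1}-I$, and put
$$g_i=1-G_i^2,\quad g_*=\min_i g_i,\quad\theta=\max_i\theta_i,\quad\sigma^2=\sum_i\theta_i^2g_i,\quad a_0=\prod_i(1+\theta_ig_i)^{-1/2}.$$
In *standard coordinates*, where $\mathcal A=I$ and all the matrices are diagonal,
$$y_i=G_ix_i+\sqrt{g_i}\,\xi_i,\qquad Z=\Psi(x)-\Psi(y)+\phi(x)-\phi(y),\qquad\Psi(x)=\tfrac12\sum\theta_ix_i^2 .$$
We assume that every $\theta_i\ge0$. For a Gaussian target nothing is lost: if $\theta_i<0$, then $a(x)\to0$ along the $i$th axis and the gap is zero.

When $G\succeq0$, the law $\pi^*(x)q(x,y)$ has the following representation in standard coordinates:
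$$z\sim\mathrm N(0,I),\qquad x,y\mid z\ \text{ independent, each with law }\pi_z^*=\mathrm N(G^{1/2}z,\,I-G).\tag{4.1}$$

### 4.1 Acceptance probability for an AR(1) proposal

**Lemma 4.1.** Suppose $\phi$ is $K_\Sigma$-Lipschitz in the norm $|\Sigma^{-1/2}\cdot|$, and that either $\phi=0$ or $G\succeq0$. If $M\ge100$ and $M\theta\le c$, then
$$\|a^{-M}Q\|\le2\exp\big(CM^2(\sigma^2+K_\Sigma^2)\big).$$

*Proof.* We bound the two norms in Lemma 3.3, and then replace $M$ by $6M$.

Consider the one-dimensional kernel $\exp(-\frac12s_1x^2-\frac12s_2y^2+rxy)$, with $s_1,s_2>0$ and $s=\sqrt{s_1s_2}>|r|$. Reciprocal dilations of $x$ and $y$ reduce it to the case $s_1=s_2=s$. It then has the positive eigenfunction $\exp(-\frac12\sqrt{s^2-r^2}\,x^2)$, so its norm is a fixed multiple of $(s+\sqrt{s^2-r^2})^{-1/2}$.

The $i$th factor of $k$ has this form, with $s_1=s_2=s_0:=(1+G_i^2)/(2g_i)$ and $r=G_i/g_i$, and it is normalised to have norm one. Note that $s_0^2-r^2=\frac14$ and $s_0+\frac12=1/g_i$. Suppose we change $s_1,s_2$ so that $s_1s_2\ge s_0^2-t$, where $0\le t\le\frac18$. Then $s\ge s_0-2t$ and $\sqrt{s^2-r^2}\ge\frac12-2t$. The norm becomes at most $(1-4g_it)^{-1/2}\le e^{4g_it}$.

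Taking products over $i$, first with $t=4M^2\theta_i^2$ and then with $t=24M^2\theta_i^2$, we obtain
$$\|ke^{2M(\Psi(x)-\Psi(y))}\|\le e^{CM^2\sigma^2},\qquad\big\|e^{12M^2\sum\theta_i^2g_ix_i^2}\,k\big\|\le e^{CM^2\sigma^2}.\tag{4.2}$$

If $\phi\neq0$, use (4.1). Since $I-G\preceq\Sigma$ in standard coordinates, Gaussian concentration gives $\pi_z^*(e^{4M\phi})\,\pi_z^*(e^{-4M\phi})\le e^{16M^2K_\Sigma^2}$. Applying Cauchy–Schwarz given $z$, and then in $z$, shows that
$$\mathrm E\big[f(x)f'(y)e^{2M(\phi(x)-\phi(y))}\big]\le e^{8M^2K_\Sigma^2}\|f\|_{L^2(\pi^*)}\|f'\|_{L^2(\pi^*)}.$$
That is, $\|ke^{2M(\phi(x)-\phi(y))}\|\le e^{8M^2K_\Sigma^2}$. Lemma 2.1(a), (2.1) and (4.2) now give the required bound on $\|ke^{M|Z|}\|$.

Finally, $|\nabla_\xi Z|^2\le2K_\Sigma^2+4\sum\theta_i^2g_i(x_i^2+\xi_i^2)$. By Lemma 2.2,
$$H(x)\le2\exp\Big(CM^2(\sigma^2+K_\Sigma^2)+12M^2\sum\theta_i^2g_ix_i^2\Big),$$
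and (4.2) bounds $\|Hk\|$. ∎

For a Gaussian target the worst state is essentially the mode. The proof is in the Appendix.

**Lemma 4.2.** Let $\phi=0$. Then $a(0)=a_0$ and $(1-\theta/2)a_0\le a_*\le a_0$. If $\theta\le c$ and $a_0\le c$, then
$$a(x)\ge a_0\big(1+\tfrac12\min\{1,D(x)\}\big),\qquad D(x)=\tfrac12\sum\theta_ig_ix_i^2,$$
in standard coordinates. In that case $a_*=a_0$.

### 4.2 Spectral gap for a Gaussian target

The next lemma removes the dimension from the hypotheses. The reason is that $\sigma$ is small unless $a_0$ is extremely small.

**Lemma 4.3.** In the setting of Lemma 4.1, let $\gamma$ satisfy (3.1) with $\rho=1$, and suppose $a_*\le C_1a_0^{1/10}$. Put
$$\ell=\log(1/\gamma),\qquad\tau=(\theta\ell^3)^{1/2}+K_\Sigma\ell+\gamma .$$
There are $c,C$, depending only on $C_1$, such that $\tau\le c$ implies
$$\operatorname{Gap}\ge(1-C\sqrt\tau)\min\{\gamma,a_*\}.$$
If also (3.2) holds and $a_*\le(1-C\sqrt\tau)\gamma$, then $\operatorname{Gap}=a_*$.

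*Proof.* Let $s=\log(1/a_0)$. Since $\theta\le1$, we have $\sigma^2\le4\theta s$.

With $M=100$, Lemma 4.1 gives $\log B\le C+C\theta s$. As $\theta$ is small, there is a constant $C_2$ such that $s\ge C_2\ell$ implies $a_*\le C_1e^{-s/10}\le c_0(\gamma/B)^4$. Then Theorem 3.1(ii) applies.

If $s<C_2\ell$, take $M=\ell/\tau$. Then $M\theta\le\tau$ and $M^2(\sigma^2+K_\Sigma^2)\le4C_2+1$. Hence $B\le C$ and $M^{-1}\log(B/\gamma)\le C\tau$, so Theorem 3.1(i) applies.

In either case the last assertion is Theorem 3.1(iii). ∎

**Theorem 4.4.** Let $\phi=0$ and $\zeta=\theta\log^3(e/g_*)$. If $\zeta\le c$, then
$$c\min\{g_*,a_0\}\le\operatorname{Gap}\le C\min\{g_*,a_0\}.$$
If also $G\succeq0$, then $\operatorname{Gap}=\big(1+O(\zeta^{1/4}+g_*^{1/2})\big)\min\{g_*/2,\ a_0\}$.

*Proof.* The eigenvalues of $\Sigma A$ are $g_i(1+\theta_i)$, so we may take $\Lambda_\Sigma=g_*$. The lower bounds follow from Lemmas 4.2 and 4.3. For the first take $\gamma=c'g_*$ with $c'$ a small constant. For the second we may assume that $g_*$ is small, and take equality in (3.1).

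For the upper bounds, $\operatorname{Gap}\le a_0$ by Lemma 2.4. Choose $i$ with $g_i=g_*$ and use $\alpha\le1$. The function $|x_i|$ gives $\operatorname{Gap}\le Cg_*$. If $G_i\ge0$, the function $x_i$ gives
$$\operatorname{Gap}\le\tfrac12\big((1-G_i)^2+g_*(1+\theta_i)\big)\le\tfrac12g_*(1+\theta+g_*).\qquad∎$$

For MALA and SLA we have $G=I-\frac h2A$, $\Sigma=hI$ and $\mathcal A=(I-\frac h4A)A$. Hence
$$g_i=h\lambda_i\Big(1-\frac{h\lambda_i}4\Big),\qquad\theta_i=\frac{h\lambda_i}{4-h\lambda_i},\qquad a_0=\det\Big(I+\frac{h^2}4A^2\Big)^{-1/2}.\tag{4.3}$$
(Our $\lambda_i$ is $\lambda_i^2$ in [14].) Define
$$\zeta_h=h\lambda_d\log^3\big(e+1/(h\lambda_1)\big).$$

**Theorem 4.5.** If $\zeta_h\le c$, then MALA with target $\mathrm N(0,A^{-1})$ satisfies
$$\operatorname{Gap}=\big(1+O(\zeta_h^{1/4})\big)\min\Big\{\frac{h\lambda_1}2,\ \det\Big(I+\frac{h^2}4A^2\Big)^{-1/2}\Big\}.$$
If the second entry of the minimum is at most $1-C\zeta_h^{1/4}$ times the first, then the gap is exactly equal to the second entry.

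*Proof.* The first statement is Theorem 4.4. For the second we apply Lemma 4.3, and only (3.2) needs to be checked.

Here $a_0\le h\lambda_1/2$ is small, so all of Lemma 4.2 applies. Also $d\ge9$, because every factor of $a_0$ is close to one. In the original coordinates $D(x)\ge ch^2\lambda_1^3|x|^2$. If $x$ is normal with covariance $hI$ and any mean, its first nine coordinates show that $\mathrm E|x|^{-8}\le Ch^{-4}$. The left side of (3.2) is therefore at most
$$Ca_0^{-4}(h\lambda_1)^{-12}\le Ca_0^{-16}\le a_0^{-40}.\qquad∎$$

## 5 Non-Gaussian targets

### 5.1 Spectral gap for a change of measure from a Gaussian

**Theorem 5.1.** Let $\phi$ be $K$-Lipschitz, with $K^2\le K_0\lambda_1$. There are $c,C$, depending only on $K_0$, such that if $\zeta_h\le c$ then SLA satisfies
$$(1-C\zeta_h^{1/4})\min\{h\Lambda/2,\ a_*\}\le\operatorname{Gap}\le(1+C\zeta_h^{1/2})\min\{h\Lambda/2,\ a_*\}.$$
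Moreover $a_*\le Ca_0^{1/10}$, and $P$ is positive semidefinite.

*Proof.* Constants may depend on $K_0$. We first bound $a_*$, working in standard coordinates, where $\phi$ is $C$-Lipschitz. Draw $x=\xi'/\sqrt2$ with $\xi'$ standard normal, and let $y$ be the proposal from $x$. Then $y_i\sim\mathrm N(0,(1+g_i)/2)$ independently.

Put $s=\sum\theta_ig_i\ge2\log(1/a_0)$. We have $\mathrm E[\Psi(x)-\Psi(y)]=-s/4$. Coupling the two marginals by scaling, and using $g_i\le4\theta_i$, gives
$$|\mathrm E\phi(x)-\mathrm E\phi(y)|\le C\Big(\sum g_i^2\Big)^{1/2}\le C\sqrt s .$$
Since $x_i-G_iy_i=g_ix_i-G_i\sqrt{g_i}\xi_i$, we also have
$$|\nabla_{(\xi',\xi)}Z|^2\le C+C\sum\theta_i^2g_i(\xi_i'^2+\xi_i^2).$$
By Lemma 2.2,
$$a_*\le\mathrm Ee^{Z/2}\le\exp(-s/8+C\sqrt s+C+C\theta s)\le Ce^{-s/20}\le Ca_0^{1/10}.$$

Lemmas 2.3 and 2.4 give $c\lambda_1\le\Lambda\le C\lambda_d$. Apply Lemma 4.3 with $\Lambda_\Sigma=h\Lambda$, $K_\Sigma=\sqrt hK$ and equality in (3.1). Then $\tau\le C\zeta_h^{1/2}$, which proves the lower bound.

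For the upper bound let $w=\pi/\pi^*$. By (4.1),
$$\mathcal E(f)=\mathrm E_z\ \tfrac12\iint(f(x)-f(y))^2\,\big(w(x)\wedge w(y)\big)\,\pi_z^*(dx)\pi_z^*(dy).$$
The kernel $w(x)\wedge w(y)$ is positive semidefinite, a fact also used in [19]. Hence $P$ is positive semidefinite. Also, the expression inside $\mathrm E_z$ is at most $\inf_t\int(f-t)^2w\,d\pi_z^*$.

In the original coordinates $\pi_z^*$ has covariance $\frac h2(I-\frac h4A)^{-1}$, and $w\propto e^{-\Psi-\phi}$ with $\Psi$ convex. By Lemma 2.3 the infimum is at most $\frac h2(1+C\zeta_h^{1/2})\int|\nabla f|^2w\,d\pi_z^*$. Averaging over $z$ gives $\operatorname{Gap}\le(1+C\zeta_h^{1/2})h\Lambda/2$. Lemma 2.4(a) completes the proof. ∎

### 5.2 Spectral gap for a general smooth target

We now drop the Gaussian reference distribution.

**Theorem 5.2.** In (1.2), let $\nabla U$ be $L$-Lipschitz, let $\phi$ be $K$-Lipschitz, and suppose $\Lambda>0$. Put
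$$\eta=hL\sqrt d+\sqrt h\,K,\qquad\tau=\eta\log\big(e+1/(h\Lambda)\big).$$
There are absolute constants $c,C$ such that, if $\tau\le c$,
$$(1-C\sqrt\tau)\min\{h\Lambda/2,\ a_*\}\le\operatorname{Gap}\le(1+C\sqrt\tau)\min\{h\Lambda/2,\ a_*\}.$$
Moreover $P\succeq-C\eta I$, so $1-\operatorname{Gap}$ is the norm of $P$ on functions of mean zero.

Rescaling $x$ leaves $\eta$ and $h\Lambda$ unchanged, so we take $h=2$. Then $y=x-\nabla U(x)+\sqrt2\xi$ and $L\sqrt d+K\le\eta$. By Lemma 2.4, $\Lambda\le C\eta$. Write $v=y-x$, and let $n_t$ be the density of $\mathrm N(0,tI)$. Direct calculation gives
$$\begin{aligned}Z={}&\phi(x)-\phi(y)+\Big[U(x)-U(y)+\tfrac12v\cdot(\nabla U(x)+\nabla U(y))\Big]\\&+\tfrac14\big(|\nabla U(x)|^2-|\nabla U(y)|^2\big),\end{aligned}\tag{5.1}$$
$$k=n_2(v)\exp\Big(\tfrac14v\cdot(\nabla U(y)-\nabla U(x))-\tfrac18|\nabla U(x)|^2-\tfrac18|\nabla U(y)|^2\Big).\tag{5.2}$$

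We split the proposal noise into two halves. Let $\nu$ be the law of $z=x+\xi'$, where $x\sim\pi$ and $\xi'$ is an independent standard normal vector. Let $\pi_z(x)\propto\pi(x)n_1(z-x)$ be the conditional density of $x$. Then
$$\Phi(x,y):=\pi(x)q(x,y)=\int\pi_z(x)\pi_z(y)\,e^{W_z(x,y)}\,\nu(dz),\tag{5.3}$$
where
$$e^{W_z(x,y)}=\frac{n_1(y-z+\nabla U(x))}{\pi_z(y)}.$$
Without the factor $e^{W_z}$, (5.3) is the joint density $R(x,y)$ of one stationary step of the proximal sampler [11]. The next lemma shows that $W_z$ is small for *every* $z$. Gaussian approximation of $\pi_z$ at this step size is also the basis of [7].

**Lemma 5.3.** If $\eta\le c$, then $\mathrm E_{\pi_z\otimes\pi_z}\exp(c|W_z|/\eta)\le C$ for all $z$.

*Proof.* Since $L<1$, there is a point $p$ with $p+\nabla U(p)=z$. Write $x=p+s$, $y=p+s'$ and $r(s)=\nabla U(p+s)-\nabla U(p)$. Then
$$\pi_z(p+s)=n_1(s)e^{-V(s)},\qquad W_z=V(s')-r(s)\cdot s'-\tfrac12|r(s)|^2,$$
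where $\nabla V(s)=r(s)+\nabla\phi(p+s)$ and $|r(s)|\le L|s|$.

Let $s,s'$ be independent standard normal vectors, and let $1\le t\le c/\eta$. Lemma 2.2 applies to $V$, since $|\nabla V|^2\le2K^2+2L^2|s|^2$. Together with $\mathrm Ee^{-V}=1$ it gives $0\le\mathrm EV\le C\eta^2$, and then $\mathrm Ee^{t|V|}\le C$. Also
$$\mathrm Ee^{\pm t\,r(s)\cdot s'}=\mathrm Ee^{t^2|r(s)|^2/2}\le\mathrm Ee^{t^2L^2|s|^2/2}\le C,$$
and this bounds $\mathrm Ee^{t|r(s)|^2/2}$ too. Apply Hölder's inequality to the three terms of $W_z$ and the density $e^{-V(s)-V(s')}$. ∎

*Proof of Theorem 5.2.* We use twice the following consequence of Cauchy–Schwarz. For any functions $b_z(x,y)$,
$$\Big|\int\mathrm E_{\pi_z\otimes\pi_z}\big[f(x)f'(y)b_z(x,y)\big]\,\nu(dz)\Big|\le\sup_z\|b_z\|_{L^2(\pi_z\otimes\pi_z)}\,\|f\|\,\|f'\|.\tag{5.4}$$

*Lower bound.* Take $M=c'/\eta$, with $c'$ a small constant. On $L^2(\pi)$, the kernel $ke^{-MZ}$ corresponds to the bilinear form with density $\Phi(x,y)^{M+1/2}\Phi(y,x)^{1/2-M}$. The function $(s,t)\mapsto s^{M+1/2}t^{1/2-M}$ is convex and homogeneous of degree one. By (5.3) and Jensen's inequality, that density is at most
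$$\int\pi_z(x)\pi_z(y)\exp\big((M+\tfrac12)W_z(x,y)-(M-\tfrac12)W_z(y,x)\big)\,\nu(dz).$$
Lemma 5.3, (5.4) and (2.1) give $\|ke^{M|Z|}\|\le C$.

From (5.1), almost everywhere,
$$\nabla_yZ=-\nabla\phi(y)+\tfrac12(\nabla U(x)-\nabla U(y))+\tfrac12\nabla^2U(y)\,(v-\nabla U(y)).$$
Hence $|\nabla_\xi Z|^2\le C(K^2+L^2|\xi|^2+L^2|\nabla U(x)|^2)$. By Lemma 2.2,
$$H(x)\le Ce^{t|\nabla U(x)|^2/8},\qquad t=CM^2L^2\le1 .$$
By (5.2), $e^{|\nabla U(x)|^2/8}k$ is dominated by the convolution kernel $n_2(v)e^{L|v|^2/4}$. The integral of that kernel is $(1-L)^{-d/2}\le e^{Ld}$. Interpolating with $\|k\|\le1$ by Lemma 2.1(a), we find $\|Hk\|\le Ce^{tLd}\le C$, because $M^2L^2d\le c'^2$.

Lemma 3.3 now gives $\|a^{-M/6}Q\|\le C$. Apply Theorem 3.1(i) with $\rho=1+L$, $\Lambda_\Sigma=2\Lambda$ and equality in (3.1). Since $\gamma=\Lambda(1-O(\sqrt\eta))$, this is the lower bound.

*Upper bound.* By Lemma 2.4(a), it is enough to show that $\operatorname{Gap}\le(1+C\sqrt\tau)\Lambda$. Put $u=\sqrt\tau$ and
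$$b_z(x)=\int e^{W_z(x,y)}1_{\{W_z(x,y)>u\}}\,\pi_z(y)\,dy .$$
Then $0\le b_z\le1$, because $e^{W_z}\pi_z(y)$ is a probability density in $y$. By Lemma 5.3, $\pi_z(b_z)\le\varepsilon:=Ce^{-cu/\eta}$. For small $\tau$ we have $\varepsilon\le\Lambda^2$ and $\log(1/\varepsilon)\ge c/\sqrt\tau$.

The function $(\Phi(x,y)\wedge\Phi(y,x)-e^uR(x,y))_+$ is symmetric. Its integral over $y$ is at most $\int\pi_z(x)b_z(x)\,\nu(dz)$. Therefore
$$\mathcal E(f)\le\int\Big(e^u\operatorname{Var}_{\pi_z}f+2\pi_z(f^2b_z)\Big)\,\nu(dz).\tag{5.5}$$
Lemma 2.3 applies to $\pi_z$ with $s'\le1+C\eta$, which bounds the variance. For the other term let $\hat f=f-\pi_z(f)$. Convexity gives $\pi_z(\varepsilon^{-b_z})\le1+\pi_z(b_z)/\varepsilon\le2$. The variational inequality for entropy and Lemma 2.3 then give
$$\log(1/\varepsilon)\,\pi_z(\hat f^2b_z)\le\operatorname{Ent}_{\pi_z}(\hat f^2)+\pi_z(\hat f^2)\log2\le C\pi_z(|\nabla f|^2).$$
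Thus $\pi_z(f^2b_z)\le2\varepsilon\,\pi_z(f^2)+C\sqrt\tau\,\pi_z(|\nabla f|^2)$, and (5.5) becomes
$$\mathcal E(f)\le(1+C\sqrt\tau)\,\mathrm E_\pi|\nabla f|^2+4\Lambda^2\|f\|^2 .$$
Take the infimum over $f$ with mean zero and norm one, and recall that $\Lambda\le C\eta$.

*Negative spectrum.* We have
$$|\pi(x)q_\alpha(x,y)-R|\le|\Phi(x,y)-R|+|\Phi(y,x)-R|.$$
Lemma 5.3 gives $\|e^{W_z}-1\|_{L^2(\pi_z\otimes\pi_z)}\le C\eta$. By (5.4), $Q_\alpha$ is within $C\eta$ of the positive semidefinite operator defined by $R$. Finally $P\succeq Q_\alpha$. ∎

## 6 Examples

### 6.1 MALA and SLA at the usual scaling

Take the setting of [14, §5.1], in which $\lambda_i\asymp i^p$ for a fixed $p\ge0$ and $h=l^2d^{-1/3-p}$. Then $\zeta_h\to0$ and $h^2\operatorname{tr}A^2\asymp d^{1/3}$. For a Gaussian target and all large $d$, Theorem 4.5 gives
$$\operatorname{Gap}=\prod_{i=1}^d\Big(1+\frac{h^2\lambda_i^2}4\Big)^{-1/2}=\exp\big(-\Theta(d^{1/3})\big).$$
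This includes the value of $l$ that gives acceptance rate $0.574$. For a change of measure with bounded Lipschitz constant, Theorem 5.1 gives $\operatorname{Gap}\sim a_*\le\exp(-\Omega(d^{1/3}))$.

We can instead tune $h$ to maximise the gap for the Gaussian target. Let $N=\operatorname{tr}A^2/\lambda_1^2$, and define $h_0$ by $h_0\lambda_1=2\sqrt{\log N/N}$. For fixed $t>0$ and $h=th_0$, we have $\zeta_h\to0$ and $a_0=N^{-t^2/2+o(1)}$. So $\operatorname{Gap}\sim h\lambda_1/2$ when $t<1$.

For every $h$, the gap is at most $a_0$, which decreases in $h$. A linear test function shows that it is also at most $h\lambda_1/2+(h\lambda_1)^2/8$. Therefore
$$\sup_{h>0}\operatorname{Gap}=(1+o(1))\sqrt{\frac{\log N}N}.$$
The best gap is thus governed by $\operatorname{tr}A^2$, whereas the best jump size in [14] is governed by $\operatorname{tr}A^3$.

### 6.2 Hybrid Monte Carlo

For a Gaussian target, $n$ leap-frog steps of size $h$ form an AR(1) proposal [14, §5.4], with
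$$\theta_i=\frac{h^2\lambda_i}{4-h^2\lambda_i},\qquad g_i=\sin^2(n\omega_i),\qquad\omega_i=\cos^{-1}\Big(1-\frac{h^2\lambda_i}2\Big).$$
Whenever $h^2\lambda_d\log^3(e/g_*)\le c$, Theorem 4.4 gives, up to absolute constants,
$$\operatorname{Gap}\asymp\min\Big\{\min_i\sin^2(n\omega_i),\ \prod_i\big(1+\theta_i\sin^2(n\omega_i)\big)^{-1/2}\Big\}.$$
For $A=I$ and a fixed non-resonant integration time, the usual choice $h\asymp d^{-1/4}$ gives a gap of $\exp(-\Theta(\sqrt d))$. A gap bounded away from zero requires $h=O(d^{-1/2})$.

### 6.3 Strongly log-concave targets

Let $\mathcal U$ be the class of $m$-strongly convex $U$ with $L$-Lipschitz gradient, and let $\kappa=L/m$. We can find the worst-case gap of MALA over $\mathcal U$. The result shows that the upper bound of [10] is attained, logarithm included.

**Theorem 6.1.** If $d\to\infty$ with $\kappa\ge2$ and $\log\kappa=o(d^{1/4})$, then
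$$\sup_{h>0}\ \inf_{U\in\mathcal U}\operatorname{Gap}=(4+o(1))\,\frac{\log(\kappa d)}{(\kappa-1)\,d}.$$

*Proof.* Put $L'=L-m$ and $h_0=8\log(\kappa d)/(L'd)$. We must show that the left side is asymptotic to $h_0m/2$.

First we prove that, if $hL\le1/2$, every $U\in\mathcal U$ has
$$a_*\ge\exp\big(-hL'd/8-C(h^2L^2d+hL)\big).\tag{6.1}$$
Rescale to $h=2$. Let $p=\nabla U(x)$, and write $\nabla U(y)-p=r+mv$. The square bracket in (5.1) vanishes for quadratics. The function $U-m|x|^2/2$ is convex with $L'$-Lipschitz gradient, so the bracket is at least $-\frac12v\cdot r+|r|^2/(2L')$. Using $v=\sqrt2\xi-p$ and $\frac14|r+mv|^2\le\frac12|r|^2+m^2|p|^2+2m^2|\xi|^2$, we get
$$Z\ge\Big[\frac{1-L'}{2L'}|r|^2-\frac{r\cdot\xi}{\sqrt2}\Big]+\Big[\frac m4|p|^2-\frac{m\,p\cdot\xi}{\sqrt2}\Big]-2m^2|\xi|^2 .$$
Let $\xi_p$ be the component of $\xi$ along $p$. Completing the squares gives
$$Z\ge-\frac{L'|\xi|^2}{4(1-L')}-\frac m2\xi_p^2-2m^2|\xi|^2 .$$
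The right side is non-positive, so Jensen's inequality gives (6.1).

Now fix $t\in(0,1)$ and take $h=th_0$. By (6.1), $a_*\ge(1-o(1))(\kappa d)^{-t}$, which is much larger than $hm/2$. Also $\Lambda\ge m$, and in Theorem 5.2 we have $\tau=O(\log^2(\kappa d)/\sqrt d)\to0$. Hence $\operatorname{Gap}\ge(t-o(1))h_0m/2$ uniformly over $\mathcal U$. Let $t\uparrow1$.

For the upper bound, if $h\le h_0$ then $U=m|x|^2/2$ has gap at most $hm/2+(hm)^2/8$.

If $h>h_0$, take $U=m|x|^2/2+L'\chi(|x|)$, where $\chi(0)=0$ and $\chi'(s)=s\wedge\frac12\sqrt{hd}$. This belongs to $\mathcal U$. At $x=0$, the last term of (5.1) is non-positive, and evaluating the bracket gives
$$Z\le-\tfrac14hL'\sqrt d\,\big(|\xi|-\tfrac12\sqrt d\big)_+\le-\delta\big(|\xi|-\tfrac12\sqrt d\big),\qquad \delta=\tfrac14h_0L'\sqrt d\to0 .$$
Gaussian concentration and $\mathrm E|\xi|\ge\sqrt d-1$ yield
$$\operatorname{Gap}\le a(0)\le e^{-\delta\sqrt d/2+\delta+\delta^2/2}=\frac{1+o(1)}{\kappa d}=o(h_0m).\qquad∎$$

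## 7 Concluding remarks

In the ranges covered here, the accept/reject step affects the spectral gap of a Langevin algorithm in just one way. While $a_*$ exceeds $h\Lambda/2$, the chain converges at the rate of the exact diffusion, even if $a_*$ tends to zero. Beyond that point the gap is asymptotic to $a_*$, and does not depend on the Poincaré constant. For Gaussian targets the change occurs at a much smaller step size than the one that maximises the expected jump size.

Our results have three limitations.

1. Theorem 5.2 requires $hL\sqrt d$ to be logarithmically small. We do not know how far this range can be extended for general smooth targets.
2. Theorem 5.1 assumes that $\phi$ is globally Lipschitz, whereas [14] allows a locally Lipschitz $\phi$.
3. The gap gives the rate of convergence in $L^2(\pi)$. The time needed to mix from a particular point also depends on a transient phase, which we have not determined.

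## Appendix A Proofs

### A.1 Proof of Lemma 3.2, choice (a)

Let $\delta=\sqrt u\le1/8$, $Y=F(x)+\xi$ and $p_t(x)=\Pr(f(Y)>t)$. Put $\chi(p)=1\wedge\big((p-\delta)_+/(1-2\delta)\big)$ and define
$$\tilde f(x)=\int_{\mathbb R}\big(\chi(p_t(x))-1_{\{t<0\}}\big)\,dt .$$
This is the average of the quantile function of $f(Y)$ over $(\delta,1-\delta)$. It is bounded. It is also Lipschitz, because the $p_t$ are uniformly Lipschitz and only a bounded range of $t$ contributes.

For fixed $x$, let $t_-=\sup\{t:p_t\ge1-\delta\}$ and $t_+=\inf\{t:p_t\le\delta\}$. Write $[s]$ for the point of $[t_-,t_+]$ nearest to $s$. Wherever $F$ is differentiable, $\nabla p_t=DF^T\,\mathrm E[1_{\{f(Y)>t\}}\xi]$. The chain rule for Lipschitz functions and Fubini's theorem give, for almost every $x$,
$$\nabla\tilde f=\frac1{1-2\delta}\int_{t_-}^{t_+}\nabla p_t\,dt=\frac{DF^T\,\mathrm E\big[([f(Y)]-[f(x)])\,\xi\big]}{1-2\delta}.$$

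Put $b=\max\{t_+-f(x),\ f(x)-t_-\}$ and $V=\mathrm E[(f(Y)-f(x))^2\wedge b^2]$. We have $|[f(Y)]-[f(x)]|\le|f(Y)-f(x)|\wedge b$. Also, the quantiles averaged in $\tilde f(x)$ are within $b$ of $f(x)$. Bessel's inequality and Jensen's inequality therefore give
$$\max\{|f-\tilde f|^2,\ \rho^{-2}|\nabla\tilde f|^2\}\le\frac V{(1-2\delta)^2}.\tag{A.1}$$

Each of the events $f(Y)\ge t_+$ and $f(Y)\le t_-$ has probability at least $\delta$. Hence
$$\Pr(|f(Y)-f(x)|\ge b)\ge\delta.\tag{A.2}$$

If $x\notin S$, the rejection probability is at most $1-e^{-u}\le\delta^2$. So (A.2) gives $\Gamma\ge(\delta-\delta^2)b^2$, and
$$V\le\Gamma+\delta^2b^2\le\Gamma/(1-\delta).$$
If $x\in S$, then $f(x)=0$, and (A.2) gives $V\le b^2\le(Q|f|)^2/u$. Insert these bounds in (A.1), and note that $(1-2\delta)^2(1-\delta)\ge1-6\delta$. ∎

### A.2 Proof of Lemma 3.2, choice (b)

The first half of the proof is a version of the close coupling argument used in conductance bounds, as in [1]. Put $\alpha_0=e^{-u}$ and $r=c'/(\rho\sqrt{1+u})$, with $c'$ a small constant. Define
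$$\omega=(3\Gamma/\alpha_0)^{1/2}\ \text{ on }S^c,\qquad \omega=3Q|f|/\alpha_0\ \text{ on }S .$$
We claim that
$$|f(x)-f(x')|\le\omega(x)+\omega(x')\qquad\text{whenever }|x-x'|\le r.\tag{A.3}$$

The functions
$$\ell_1(y)=\log\frac{q(x',y)}{q(x,y)},\qquad \ell_2(y)=\log\frac{q(y,x')\,\pi(x)}{q(y,x)\,\pi(x')}$$
are $\rho r$-Lipschitz. Their means under $q(x,\cdot)$ and $q(x',\cdot)$ differ by at most $(\rho r)^2$, and the means of $\ell_1$ have size at most $(\rho r)^2/2$. By Gaussian concentration there are a number $s$ and a set $O$ such that:

- $|\ell_1|\le\log2$ and $|\ell_2-s|\le\log2$ on $O$;
- $O^c$ has probability at most $\alpha_0/4$ under both proposals.

Recall that $q_\alpha(x,y)=q(x,y)\wedge\big(\pi(y)q(y,x)/\pi(x)\big)$. If $s\ge0$, then $q_\alpha(x',\cdot)\ge\frac12q_\alpha(x,\cdot)$ on $O$. If $s<0$, the same holds with $x$ and $x'$ exchanged.

Thus, for $x,x'\notin S$, the measure with density $q_\alpha(x,\cdot)\wedge q_\alpha(x',\cdot)$ has mass at least $3\alpha_0/8$. The triangle inequality in its $L^2$ space gives (A.3).

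If $x\in S$ and $x'\notin S$, the density $q_\alpha(x',\cdot)1_O$ has mass at least $3\alpha_0/4$ and is at most $2q(x,\cdot)$. Averaging $|f(x')|\le|f(x')-f(y)|+|f(y)|$ against it gives (A.3). If both points are in $S$, there is nothing to prove.

Now let $B_t=\{f+\omega<t\}$ and $\psi_t(x)=1\wedge(\operatorname{dist}(x,B_t)/r)$, with $\psi_t=1$ when $B_t$ is empty. Clearly $\psi_t(x)=0$ if $t>f(x)+\omega(x)$. By (A.3), $\psi_t(x)=1$ if $t\le f(x)-\omega(x)$. Hence
$$\tilde f=\int_{\mathbb R}(\psi_t-1_{\{t<0\}})\,dt$$
is bounded and Lipschitz, and $|f-\tilde f|\le\omega$.

Each $\psi_t$ is $1/r$-Lipschitz, and its gradient vanishes almost everywhere on $\{\psi_t\in\{0,1\}\}$. So $|\nabla\tilde f|\le2\omega/r$ almost everywhere. This proves the lemma with $c_1=c'^2e^{-u}/(12(1+u))$. ∎

### A.3 Proof of Lemma 4.2

Write $Z=D+N-Y$, where
$$D=D(x),\qquad N=-\sum\theta_iG_i\sqrt{g_i}\,x_i\xi_i,\qquad Y=\tfrac12\sum\theta_ig_i\xi_i^2 .$$
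Then $a(0)=\mathrm Ee^{-Y}=a_0$. Let $\mathrm E'$ denote expectation after tilting by $e^{-Y}/a_0$. The $\xi_i$ remain independent centred normals, with variances $1/(1+\theta_ig_i)$. Hence $N$ is a centred normal with variance at most $2\theta D$, and
$$a(x)/a_0=\mathrm E'\big[e^Y\wedge e^{D+N}\big].$$
If $D=0$ this equals one. Otherwise $e^Y\wedge e^{D+N}\ge1-(D+N)_-\ge1-N^2/(4D)$. Therefore $a(x)\ge(1-\theta/2)a_0$.

Now let $\theta$ and $a_0$ be small. Put $w_i=\theta_ig_i/(1+\theta_ig_i)$, so that $w_i\le1$ and $\sum w_i\ge\log(1/a_0)$. Then
$$\epsilon^2:=\mathrm E'Y^{-2}=\int_0^\infty t\prod_i(1+tw_i)^{-1/2}\,dt\le\int_0^\infty t\,(1+t)^{-\frac12\log(1/a_0)}\,dt,$$
which tends to zero with $a_0$.

If $D\le1$, use
$$e^Y\wedge e^{D+N}\ge1+\min\{Y,D+N\}\ge1+D+N-\frac{(D+N)^2}{4Y}.$$
Cauchy–Schwarz gives $a(x)/a_0\ge1+D-C\epsilon(D^2+\theta D)\ge1+D/2$.

If $D>1$, the tilted probability of $Y<1/2$ is at most $\epsilon^2/4$, and that of $N<-D/2$ is at most $8\theta$. Hence $a(x)/a_0\ge e^{1/2}(1-\epsilon^2/4-8\theta)\ge3/2$. ∎

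## References

1. C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 2024.
2. G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.
3. S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*, 2021.
4. O. F. Christensen, G. O. Roberts and J. S. Rosenthal. Scaling limits for the transient phase of local Metropolis–Hastings algorithms. *J. R. Stat. Soc. B* 67, 2005.
5. P. Diaconis, G. Lebeau and L. Michel. Geometric analysis for the Metropolis algorithm on Lipschitz domains. *Invent. Math.* 185, 2011.
6. R. Dwivedi, Y. Chen, M. J. Wainwright and B. Yu. Log-concave sampling: Metropolis–Hastings algorithms are fast. *J. Mach. Learn. Res.* 20, 2019.
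7. J. Fan, B. Yuan and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. *COLT*, 2023.
8. M. Hairer, A. M. Stuart and S. J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.* 24, 2014.
9. M. Kim and V. Rao. Spectral gap inheritance for Metropolis–Hastings with reversible proposals. arXiv:2611.02381.
10. Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS*, 2021. arXiv:2106.05480.
11. Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
12. J. S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.* 6, 1996.
13. S. Liu and X. T. Tong. Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.
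14. R. A. Norton and C. Fox. Metropolis–Hastings algorithms with autoregressive proposals, and a few examples. Technical Report 2016-1, University of Otago, 2016.
15. G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.
16. Q. Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847.
17. G. O. Roberts and J. S. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B* 60, 1998.
18. G. O. Roberts and R. L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* 83, 1996.
19. D. Rudolf and M. Ullrich. Positivity of hit-and-run and related algorithms. *Electron. Commun. Probab.* 18, 2013.
20. K. Wu, S. Schmidler and Y. Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *J. Mach. Learn. Res.* 23, 2022.
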